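# One Statement of Causal Irrelevance Makes Identification Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be inferred from an acyclic causal diagram together with statements of causal irrelevance, interpreted in Pearl's functional models. For conditional independence we give a sound and complete criterion that extends d-separation. It shows that every implied independence comes from a pair of implied irrelevances. For causal effects we show that no effective criterion exists. Once a single statement "the variables $N$ have no influence on $Y$" is added to the diagram, it is undecidable whether $P(y\mid do(x))$ is identifiable from the joint distribution of the observed variables. Consequently, no extension of the do-calculus by axioms of causal relevance is both sound and complete.

## 1 Introduction

An investigator may know that changing $N$ would not alter $Y$, although $N$ acts on a variable that acts on $Y$. Such knowledge cannot be drawn in a causal diagram, because no arrow may be erased. Galles and Pearl [3] and Bonet [1] gave it a logical language and studied which statements of that language follow from which others. Bonet also proposed using the statements for identification of causal structure, and asked how this approach compares with the probabilistic one.

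This paper asks what the statements imply about data. For a diagram alone there are two classical answers. The implied conditional independences are those given by d-separation [5]. The identifiable causal effects are those derivable in the do-calculus, and they can be recognized in polynomial time [8, 15]. We determine what becomes of both theorems when irrelevance statements are added. The first extends to arbitrary sets of statements. The second fails with one statement, and no other calculus can replace it.

The closest earlier result is due to Tikka, Hyttinen and Karvanen [17], who proved that identification is NP-hard under context-specific independences, another kind of knowledge that a diagram omits. Identification from several incomplete data sources is studied in [11, 18], and Kivva, Novik and Kiyavash [10] showed that the do-calculus is incomplete there. Li [12] proved that the independences implied by a pair of diagrams are undecidable. Our setting has one acyclic diagram and one strictly positive distribution, in which all observed variables are measured together.

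Section 2 fixes the models and the language. Section 3 treats independence and Section 4 treats identification. Section 5 draws some consequences, and Section 6 lists open questions.

## 2 Model Theory

We use the strong recursive models of [1], with independent disturbances as in [14]. Capital letters denote variables or sets of variables, and juxtaposition denotes union.

### 2.1 Causal Models

A *diagram* $G$ is a DAG on a finite set $\mathcal X$ of variables, each labeled observed or hidden. A *model* $T$ for $G$ assigns to each variable $V$ a finite domain $\mathcal D_V$, a random disturbance $u_V$ with finite support $\mathcal U_V$, and an equation
$$V=F_V(\mathrm{Pa}(V),u_V).$$
The disturbances are independent, and $u$ ranges over $\prod_V\mathcal U_V$. As usual, the diagram does not prescribe the domains.

The *kernel* of $V$ is $p_V(v\mid pa)=P(F_V(pa,u_V)=v)$. Throughout, models are *positive*: all entries of all kernels are nonzero. Any kernel can be realized by letting $u_V$ select a function of the parents.

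We write $[x]Y(u)$ for the value of $Y$ under the intervention $do(X=x)$. The following property is used repeatedly.

**Lemma 1 (Composition; [3])** *If $[x]W(u)=w$, then $[x,w]Y(u)=[x]Y(u)$.*

In our constructions, values are vectors of *signs*, that is, elements of $\{1,-1\}$. A random sign is *fair* if its mean is $0$. To *add noise* to a sign is to multiply it by an independent sign of mean $1/2$.

### 2.2 Language and Interpretation

An *atom* is an expression $(X\nrightarrow Y|Z)$, where $X,Y,Z$ are disjoint and $X,Y$ are non-empty.

**Definition 1 ([1])** *$T$ satisfies $(X\nrightarrow Y|Z)$ if $[x,z,w]Y(u)=[x',z,w]Y(u)$ for every $W$ disjoint from $XYZ$, all values $x,x',z,w$, and all $u$.*

Let $\Gamma$ be a set of atoms. A *model of $(G,\Gamma)$* is a model for $G$ that satisfies all of $\Gamma$. A property is *implied* if it holds in all such models.

**Definition 2** *The effect $P(y\mid do(x))$ is identifiable in $(G,\Gamma)$ if any two models of $(G,\Gamma)$ with the same joint distribution of the observed variables agree on it, for all $x$ and $y$.*

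## 3 Independence

Relevance is not transitive, so a path may be inert although each of its arrows is active. We first determine which paths can carry influence.

**Definition 3** *A directed path in $G$ is admissible if, for every $(X\nrightarrow Y|Z)\in\Gamma$, it has no subpath from $X$ to $Y$ that avoids $Z$.*

Subpaths of admissible paths are admissible. The next lemma follows the idea of path interception [3] and of Bonet's fragments [1].

**Lemma 2** *If a model of $(G,\Gamma)$ violates $(X\nrightarrow Y|Z)$, then some admissible path from $X$ to $Y$ avoids $Z$.*

*Proof:* A *witness* from $V$ to $V'$ through $M$ consists of a value $u$ and two interventions. The interventions fix all variables outside $MV'$, differ only at $V$, and give different values to $V'$. The witness is *tight* if the difference at $V'$ disappears whenever a non-empty subset of $M$ is also fixed, at any common values.

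Changing the members of $X$ one at a time gives a witness from a member of $X$ to a member of $Y$ through a set disjoint from $Z$. Fix further variables as long as the difference survives. The result is a tight witness, through some set $M$.

By tightness and composition, each member of $M$ takes different values in the two solutions. It is therefore a descendant of $V$. By tightness it is also an ancestor of $V'$. List $MVV'$ in topological order as $V=V_0,\dots,V_k=V'$. Fixing later variables does not affect $V_j$, so there is a witness from $V_0$ to $V_j$ through $V_1\cdots V_{j-1}$.

Suppose $k>1$. Let $v_0,v_1$ and $\tilde v_0,\tilde v_1$ be the values of $V_0,V_1$ in the two solutions. Let $z$ be any valuation of a subset of $V_2\cdots V_{k-1}$. Omitting $u$ and the other fixed variables, composition and tightness give
$$[v_0,z]V_k=[v_0,v_1,z]V_k=[\tilde v_0,v_1,z]V_k,\qquad [\tilde v_0,z]V_k=[\tilde v_0,\tilde v_1,z]V_k .$$
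Thus fixing $V_0=\tilde v_0$ gives a tight witness from $V_1$ to $V_k$. By induction, for all $i<j$ there is a witness from $V_i$ to $V_j$ through the variables between them. In particular, $V_0\to\cdots\to V_k$ is a path of $G$.

Suppose this path has a subpath from $X'$ to $Y'$ avoiding $Z'$, where $(X'\nrightarrow Y'|Z')\in\Gamma$. Take a shortest one, so that its interior avoids $X'Y'Z'$. Its witness fixes $X'Z'$ and changes an unfixed member of $Y'$. It would refute the atom, except that it also fixes the other members of $Y'$.

Release those members one at a time. When releasing $V$, use positivity to choose $u_V$ so that the first solution is unchanged. Then either the second solution is unchanged too, or $V$ now differs between the two. In both cases some unfixed member of $Y'$ differs. In the end the atom is refuted, a contradiction. ∎

Let $A,B,C,W$ be disjoint, with $A,B$ non-empty. A *source* of $V\in ABC$ is a variable outside $CW$ from which an admissible path leads to $V$, with no vertex other than $V$ in $CW$. The path may have length zero. Two variables are *linked* if they have a common source.

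**Definition 4** *$C$ separates $A$ from $B$ under $W$ if there is no sequence $V_0,\dots,V_r$ with $V_0\in A$, $V_r\in B$, all other terms in $C$, and consecutive terms linked.*

For $\Gamma=\emptyset$ this is the walk form of d-separation in $G$ with $W$ removed.

**Example 1:** Let $G$ be $A\to M\to C\leftarrow B$ and let $\Gamma=\{(A\nrightarrow C|\emptyset)\}$. The sources of $C$ are $M$ and $B$, and the only source of $A$ is $A$. So $C$ separates $A$ from $B$, although it does not d-separate them and no arrow can be erased. ∎

**Theorem 3** *For every $(G,\Gamma)$, the following are equivalent.*

*(i) It is implied that $A$ and $B$ are independent given $C$ in $P(\cdot\mid do(w))$, for all $w$.*

*(ii) $C$ separates $A$ from $B$ under $W$.*

*(iii) There are partitions $C=C_1C_2$ and $\mathcal X\setminus CW=A'B'$, with $A\subseteq A'$ and $B\subseteq B'$, such that $(A'\nrightarrow BC_2|C_1W)$ and $(B'\nrightarrow AC_1|C_2W)$ are implied.*

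*Proof: (ii)⇒(iii).* Let $C_1$ contain the members of $C$ that can be reached from $A$ by links through $C$. Let $A'$ contain all sources of members of $AC_1$. Let $C_2$ and $B'$ be the remaining variables of $C$ and of $\mathcal X\setminus CW$. By (ii), all sources of members of $BC_2$ lie in $B'$. In particular, $B\subseteq B'$.

If the first atom failed in a model, Lemma 2 would give an admissible path from $A'$ to $BC_2$ avoiding $C_1W$. Cut it at its first vertex in $BC_2$. That vertex then has a source in $A'$, which is impossible. The second atom is treated in the same way.

*(iii)⇒(i).* We have $[w](ABC)(u)=(a,b,c)$ if and only if
$$[w,c_2](AC_1)(u)=(a,c_1)\quad\text{and}\quad[w,c_1](BC_2)(u)=(b,c_2).\tag{1}$$
One direction is composition. Conversely, if (1) holds, both solutions coincide with the solution under $do(w,c)$. That solution thus obeys the equations of $C_1$ and of $C_2$, and so it is the solution under $do(w)$.

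By composition and the second atom, the first event in (1) is unchanged when $B'$ is fixed at a constant. It therefore depends only on the disturbances of $A'C_1$. Likewise, the second event depends only on those of $B'C_2$. Hence $P(a,b,c\mid do(w))$ is a function of $(a,c)$ times a function of $(b,c)$.

*(i)⇒(ii).* Suppose a sequence $V_0,\dots,V_r$ exists. Concatenate the $2r$ paths from the common sources into a walk. Give each position of the walk its own sign, stored as a coordinate of the variable at that position. The signs $s_1,\dots,s_r$ at the sources are fair. Every other sign is the product of the signs at the neighboring positions that point to it, with noise added. Unvisited variables have one value. This is a positive model for $G$.

A change of intervention can propagate only along subpaths of the $2r$ paths, and it stops at fixed variables. These subpaths are admissible, so the model satisfies $\Gamma$.

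The walk avoids $W$. Let $\tau_i$ be the sign at the position of $V_i$. Then $C$ stores exactly $\tau_1,\dots,\tau_{r-1}$. Moreover $\tau_i=\theta_is_is_{i+1}$, where $s_0=s_{r+1}=1$ and the $\theta_i$ are independent products of noise signs, each with positive mean. So $\tau_0\cdots\tau_r$ has positive mean, while each non-empty proper subproduct has mean zero. The latter gives $\mathbb E[\tau_0\mid C]=0$. Independence of $A$ and $B$ given $C$ would then give $\mathbb E[\tau_0\cdots\tau_r]=0$, a contradiction. ∎

The factorization over disjoint sets of disturbances is a familiar device. It is developed for fixed functions in [4].

**Corollary 4** *Deciding whether $(G,\Gamma)$ implies a given conditional independence is coNP-complete.*

*Proof:* A sequence without repetitions, together with its paths, is a polynomial certificate that separation fails. For hardness, it is NP-complete to decide whether a DAG has a path from $A$ to $B$ containing at most one vertex from each of a list of pairs [2]. Delete the arrows into $A$. For each listed pair, put $(V\nrightarrow V'|\emptyset)$ and $(V'\nrightarrow V|\emptyset)$ in $\Gamma$. Then $A$ and $B$ are linked exactly when such a path exists. ∎

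## 4 Identification

The main result of the paper is the following.

**Theorem 5** *No algorithm decides, given a diagram $G$, observed variables $X,Y$ and a set $N$ of observed variables, whether $P(y\mid do(x))$ is identifiable in $(G,\{(N\nrightarrow Y|\emptyset)\})$.*

An example shows the new kind of inference that irrelevance permits.

**Example 2:** Take the arrows $N_i\to H_i\to Y_i$ for $i=1,2$, and $X\to Y_1$. Give a separate hidden parent to each of the pairs $H_1H_2$, $XY_2$, $N_iH_i$ and $N_iY_i$. Assume $(N_i\nrightarrow Y_i|\emptyset)$ for $i=1,2$.

Let $B$ be the matrix $P(h_1,h_2)$, and let $k_i(h_i)=P(y_i\mid do(x,h_i))$. Neither $Y_i$ nor $k_i(H_i)$ changes when $N_i$ is fixed. It follows that $k_1^\top B=P(y_1,H_2\mid x)$ and $Bk_2=P(H_1,y_2)$, and that
$$P(y_1,y_2\mid do(x))=k_1^\top Bk_2=(k_1^\top B)\,B^{+}\,(Bk_2),$$
where $B^+$ is the pseudoinverse. The effect is glued together from overlapping pieces, without recovering $k_1$ or $k_2$. ∎

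Such inversions are familiar from proxy variables [13], and the algebra is that of Isbell's zigzags [9]. We first show that a general gluing problem is undecidable. We then build a diagram in which one atom permits exactly the prescribed gluing.

### 4.1 Gluing Systems

A *network* on a finite set $I$ has a finite non-empty index set $E_{ij}=E_{ji}$ for each pair $i\ne j$. For each $i$ it has a real array $K_i$, with one index $e_{ij}\in E_{ij}$ for every $j\neq i$. The symbols $e_{ij}$ and $e_{ji}$ name the same index. For $S\subseteq I$, put
$$K_S=\sum_{(e_{ij}):\ i,j\in S}\ \prod_{i\in S}K_i .$$
This is an array in the indices $e_{ij}$ with $i\in S$ and $j\notin S$. In particular, $K_I$ is a number.

**Definition 5** *A gluing system consists of a finite set $I$, a family of non-empty subsets called patches, and four marked elements, no two of which lie in a common patch. It is rigid if any two networks $K^0,K^1$ with the same index sets and with $K^0_S=K^1_S$ for every patch $S$ satisfy $K^0_I=K^1_I$.*

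The marked elements play no role until Section 4.2.

We reduce from semigroups. A *word problem* is a finite set of equations between non-empty words, together with two non-empty words $w_0,w_1$. It is *valid* if the equations imply $w_0=w_1$ in every semigroup. It is *finitely refutable* if some assignment in a finite semigroup satisfies the equations but not $w_0=w_1$.

**Theorem 6 (Gurevich [6]; see also [7])** *No decidable set contains all valid word problems and no finitely refutable one.*

**Lemma 7** *From a word problem one can compute an alphabet $\Sigma$ of at least four letters, including $g_0,g_1,\#$, and at least two rules, each of the form $ab=cd$ with $a\ne c$ and $b\ne d$, such that:*

*(i) If the problem is valid, the rules transform $(g_0\#^7)^k$ into $(g_1\#^7)^k$ for all large $k$.*

*(ii) If it is finitely refutable, there are assignments $\phi_0,\phi_1$ of square matrices of one size to the letters that satisfy the rules. Both send $\#$ to the identity, $\phi_0(g_0)=\phi_1(g_1)$ has trace $1$, and $\phi_0(g_1)=\phi_1(g_0)=0$.*

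*Proof:* Add letters $l,r,g_0,g_1$ and the equations $lw_0r=g_0$ and $lw_1r=g_1$. By naming prefixes with new letters, bring all equations to the form $ab=c$ or $a=c$. Replace these by $ab=c\#$ and $a\#=c\#$, and add $a\#=\#a$ for each letter $a$. Finally, replace each equation $ab=cd$ by $ab=a'b'$ and $a'b'=cd$, with fresh letters $a',b'$.

*(i).* The equation $g_0=g_1$ has a derivation before $\#$ is introduced. Padding its words to a common length transforms $g_0\#^n$ into $g_1\#^n$ for some $n$. Since $\#$ commutes with $g_0$ and $g_1$, the claim holds when $7k\ge n$.

*(ii).* Adjoin an identity $1$ to the finite semigroup, and represent the original letters by the matrices of right multiplication. Let $\mathsf E_{s,t}$ denote the matrix units. Put $\phi_b(l)=\mathsf E_{1,1}$ and $\phi_b(r)=\mathsf E_{w_b,1}$. Then $\phi_b(lw_{b'}r)$ is $\mathsf E_{1,1}$ if $b=b'$, and $0$ otherwise. Send $\#$ to the identity, send $g_0,g_1$ and the prefix letters to the products they name, and send $a',b'$ to the matrices of $a,b$. ∎

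**Lemma 8** *From a word problem one can compute a gluing system that is rigid if the problem is valid, and not rigid if it is finitely refutable.*

*Proof:* Apply Lemma 7. Let $\Omega$ consist of a symbol $*$, the letters of $\Sigma$, and two *tags* $\lambda_\rho,\mu_\rho$ for each rule $\rho$. Let $I$ consist of eight copies of $\Omega$, called *sites* $1,\dots,8$ and arranged in a cycle. Mark the copies of $*$ at sites $1,3,5,7$. Put $(\alpha_1,\omega_1)=(g_0,g_1)$, and $\alpha_t=\omega_t=\#$ for $t\neq1$. There are two kinds of patches.

- At each site $t$, take $J_1=\{*\}\cup\Sigma$, $J_2=J_1\setminus\{\alpha_t\}$ and $J_3=\Omega\setminus\{\omega_t\}$.
- For each $t$, each rule $\rho$ and each side $ab$ of $\rho$, take the union of the *left port* $\{*,\lambda_\rho,a\}$ at site $t$ and the *right port* $\{*,\mu_\rho,b\}$ at site $t+1$.

*The valid case.* Let $K^0,K^1$ agree on the patches. Take $k$ copies of $I$, called sheets, in cyclic order. Each sheet has its own indices, with one change: members of site 8 share their indices with site 1 of the next sheet, in place of site 1 of their own. The sites now form a cycle of length $8k$, and each patch lifts to $k$ copies with the same internal indices.

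Color each element of each sheet $0$ or $1$. The *value* of the coloring is obtained by using $K^b_i$ at each copy of $i$ of color $b$, multiplying, and summing over all indices. If a lifted patch has a single color, flipping that color preserves the value. To see this, sum first over the indices inside the patch.

The *state* of a site is its set of elements of color $1$. Such flips allow the moves
$$\emptyset\to J_1\to\{\alpha_t\},\qquad\{\omega_t\}\to\Omega,$$
and, at adjacent sites and for a rule $\rho$ of the form $ab=cd$,
$$(\{a\},\{b\})\leftrightarrow(\{*,\lambda_\rho,a,c\},\{*,\mu_\rho,b,d\})\leftrightarrow(\{c\},\{d\}).$$
By Lemma 7(i), the two constant colorings have the same value for all large $k$.

The value of the constant coloring $b$ is $\operatorname{tr}W_b^k$, where $W_b$ is the square matrix obtained from one sheet by leaving open the indices between sites 8 and 1. By the Vandermonde determinant, equality of these traces for all large $k$ forces $W_0$ and $W_1$ to have the same nonzero eigenvalues, with multiplicities. Hence $K^0_I=\operatorname{tr}W_0=\operatorname{tr}W_1=K^1_I$.

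*The finitely refutable case.* We construct matrices $M_t(s)$, for $s\subseteq\Omega$, such that
$$M_t(s)=M_t(s\cup J),\qquad M_t(s)M_{t+1}(s')=M_t(s\cup J)M_{t+1}(s'\cup J').\tag{2}$$
The first equation is required for one-site patches $J$, and the second for two-site patches with ports $J,J'$. In both, $s$ is disjoint from $J$, and $s'$ from $J'$.

Call $\emptyset,J_1,J_2$, the sets $\{a\}$ with $a\in\Sigma$, and the complements of all these *resting*. Put
$$m_t(\{a\})=\phi_0(a),\qquad m_t(\emptyset)=m_t(J_1)=m_t(J_2)=\phi_0(\alpha_t),$$
and use $\phi_1$ in place of $\phi_0$ for the complements. Call a state *left-busy* if it or its complement consists of a left port and at most one further letter. Define *right-busy* likewise, and call all other states *dead*. The listed states contain at most one tag and their complements miss at most one, so these definitions do not conflict.

A set can be flipped in a state if it is contained in the state or disjoint from it. All ports and all $J_k$ contain $*$, and each $J_k$ has at least three letters. Inspecting the uncomplemented states, which suffices by symmetry, gives two facts.

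- (a) No $J_k$ can be flipped in a busy state. The flips of a $J_k$ that involve a resting state are $\emptyset\leftrightarrow J_1$, $\emptyset\leftrightarrow J_2$, $\emptyset\leftrightarrow J_3$, $\{\alpha_t\}\leftrightarrow J_1$, and their complements. They preserve $m_t$, since $\phi_0(\alpha_t)=\phi_1(\omega_t)$ and $\phi_1(\alpha_t)=\phi_0(\omega_t)$.
- (b) A left port cannot be flipped in a right-busy state. Flipping it exchanges resting states with left-busy states, and hence takes dead states to dead states. The same holds with left and right interchanged.

Let $M_t(s)$ be a block matrix whose block rows and columns are indexed by $0$ and by the left-busy states. All blocks are zero except the following.

- If $s$ is resting, block $(0,0)$ of $M_t(s)$ is $m_t(s)$.
- If $s$ is left-busy, block $(0,s)$ of $M_t(s)$ is the identity.
- Suppose $s$ is left-busy, $s'$ is right-busy, and a patch with ports $J,J'$ has a single color in $(s,s')$. Then block $(s,0)$ of $M_{t+1}(s')$ is $m_t(s\triangle J)\,m_{t+1}(s'\triangle J')$.

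If two patches qualify in the last clause, they come from the two sides of one rule $ab=cd$. The two products are then the images of $ab$ and $cd$ under the same assignment, so they agree.

The first equation in (2) follows from (a). For the second, use (b). If a dead state occurs, both sides vanish. If one side has two resting states, equality holds by the last clause. Otherwise each side has one resting and one busy state, and both sides vanish.

Now define the networks. Each element other than $*$ shares an index in $\{0,1\}$ with the $*$ of its site. Its array in $K^b$ is the indicator that this index equals $b$. Copies of $*$ at adjacent sites share a matrix index. All other index sets have one element. The array of $*$ at site $t$ in $K^b$ is $M_t(s)$, where $s$ contains the elements whose index is $1$, and contains $*$ exactly when $b=1$.

Equations (2) say that $K^0$ and $K^1$ agree on all patches. However,
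$$K^0_I=\operatorname{tr}\prod_tM_t(\emptyset)=\operatorname{tr}\phi_0(g_0)=1,\qquad K^1_I=\operatorname{tr}\prod_tM_t(\Omega)=\operatorname{tr}\phi_1(g_0)=0.\quad∎$$

### 4.2 The Diagram of a Gluing System

Fix a gluing system, and divide its marked elements into two pairs $I'$ and $I''$. An *arc* is an ordered pair $ij$ of distinct elements of $I$. We list certain sets of arcs as the *views* $\Phi_1,\dots,\Phi_m$:

- the set $\{ij,ji\}$, for each pair $i\neq j$;
- the set $\{ji: i\in S,\ j\notin S\}$, for each patch $S$.

The observed variables are $X$, $Y$, a variable $O_i$ for each $i\in I$, variables $H_{ij}$ and $N_{ij}$ for each arc, and $C_0,\dots,C_m$. Their arrows are

- $C_0\to N_{ij}\to H_{ij}\to O_i\to Y$, for every arc $ij$;
- $X\to O_i$, for $i\in I'$;
- $C_k\to N_{ij}$, for $k\ge1$ and $ij\notin\Phi_k$.

Let $\mathcal V$ consist of $X$, the $O_i$ and the $H_{ij}$. The hidden variables are roots, with the following children.

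| Hidden variable | Children |
|---|---|
| $L_{ij}=L_{ji}$ | $H_{ij},\ H_{ji}$ |
| $Q_i$, for $i\in I''$ | $X,\ O_i$ |
| $Z_V$, for $V\in\mathcal V$ | $V,\ C_0$ |
| $R_k$, for $0\le k<m$ | $C_k,\ C_{k+1}$ |
| $R_m$ | $C_m$ and all $N_{ij}$ |

Call this diagram $G$. Let $N$ be the set of all $N_{ij}$, and let $\Gamma=\{(N\nrightarrow Y|\emptyset)\}$.

The chain of colliders $C_0,\dots,C_m$ confounds $N$ with $\mathcal V$. Within the view $\Phi_k$ the chain breaks at $C_k$, so each view can be deconfounded by its own adjustment set. We show that rigidity is a sound and complete test for identifiability in $(G,\Gamma)$.

**Soundness**

**Theorem 9** *If the gluing system is rigid, then $P(y\mid do(x))$ is identifiable in $(G,\Gamma)$.*

*Proof:* Fix a model of $(G,\Gamma)$, and call a quantity *known* if the observed distribution determines it.

The kernel $p_Y(y\mid o)=P(y\mid o)$ is known. Call two values of $O_i$ equivalent if exchanging them never changes this kernel, and let $\bar O_i$ be the class of $O_i$. The equivalences are known, and $p_Y(y\mid o)$ depends only on $\bar o$. It therefore suffices to show that $P(\bar o\mid do(x))$ is known.

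Apply the atom with $X$ and the other $O_j$ fixed. It says that $F_Y([x,n]O_i(u),o_{-i},u_Y)$ does not depend on $n$. The value $[x,n]O_i(u)$ depends on neither $o_{-i}$ nor $u_Y$, and these are arbitrary. Hence
$$[x,n]\bar O_i(u)\ \text{ does not depend on } n.\tag{3}$$
Fix a value $n^*$ of $N$ and write $H^*=[n^*]H$. By (3) and composition, neither $X$ nor $\bar O$ changes under $do(n^*)$. So $(X,\bar O,H^*)$ is a function of $L,Q,Z$ and the disturbances of $\mathcal V$.

Let $\Phi=\Phi_k$ and $C_{<k}=(C_0,\dots,C_{k-1})$. No member of $N_\Phi$ is a child of $C_k$. Thus $N_\Phi$ is a function of $C_{<k}$, of $R_k,\dots,R_m$, and of the disturbances of $C_{k+1},\dots,C_m$ and $N_\Phi$. The arguments other than $C_{<k}$ are jointly independent of $(C_{<k},X,\bar O,H^*)$. Hence $N_\Phi$ is independent of $(X,\bar O,H^*)$ given $C_{<k}$. Also, $H_\Phi=H^*_\Phi$ whenever $N_\Phi=n^*_\Phi$. Therefore
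$$P(x,\bar o,H^*_\Phi=h)=\sum_cP(C_{<k}=c)\,P(x,\bar o,H_\Phi=h\mid C_{<k}=c,\ N_\Phi=n^*_\Phi),\tag{4}$$
and the left side is known for every view.

The pairs $(H^*_{ij},H^*_{ji})$ are mutually independent, and their distributions are known by (4). Choose rank factorizations
$$P(H^*_{ij}=h,\ H^*_{ji}=h')=\sum_{e\in E_{ij}}\beta_{ij}(h,e)\,\beta_{ji}(h',e),$$
so that each matrix $\beta_{ij}$ has linearly independent columns. Fix $x$ and $\bar o$, write $h_i=(h_{ij})_{j\ne i}$, and define a network by
$$K_i=\sum_{h_i}P(\bar o_i\mid do(x,h_i))\prod_{j\ne i}\beta_{ij}(h_{ij},e_{ij}).$$
No $O_i$ shares a hidden parent with another $O_j$ or with a member of $H$. Hence $K_I=P(\bar o\mid do(x,n^*))$, which equals $P(\bar o\mid do(x))$ by (3). For a patch $S$ with view $\Phi$, the same factorization gives
$$P(\bar o_S,h_\Phi\mid do(x,n^*))=\sum_eK_S(e)\prod_{i\in S,\,j\notin S}\beta_{ji}(h_{ji},e_{ij}).\tag{5}$$

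The left side of (5) is known. If $S$ misses $I'$, it is a marginal of (4). Otherwise $S$ misses $I''$, so $X$ is independent of $([x,n^*]\bar O_S,H^*)$, and we condition (4) on $X=x$ before marginalizing. The right side of (5) is an injective linear function of $K_S$.

Two models with the same observed distribution can use the same matrices $\beta_{ij}$. Their networks then agree on every patch. By rigidity they agree on $K_I$. ∎

**Completeness**

The converse is harder, because the two models must agree on the entire observed distribution and not only on the views. We give each $H_{ij}$ two halves. Each model reads one half and lets $N$ disturb the other, and the disturbances are tuned to erase every observable difference. They use parity chains like those in the hedges of [15].

**Theorem 10** *If the gluing system is not rigid, then $P(y\mid do(x))$ is not identifiable in $(G,\Gamma)$, even among models with binary $X$ and $Y$.*

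*Proof:* Let $K^0,K^1$ agree on all patches, with $K^0_I\ne K^1_I$. We construct models $T^0,T^1$ in four steps.

*Step 1: Base models that agree on each view.* For now, ignore $N,C,R$ and $Z$. Let $L_{ij}$ be a vector of fair signs indexed by $E_{ij}$. Let $H_{ij}=(H^0_{ij},H^1_{ij})$ consist of two copies of $L_{ij}$, with independent noise added to every sign. The $Q_i$ are fair signs. The variables $X,O_i,Y$ are signs, with
$$P(X=1\mid q)=\prod_{i\in I''}\frac{2+q_i}4,\qquad \mathbb E[Y\mid o]=\frac12\prod_io_i .$$
In base model $b$, the mean of $O_i$ given its parents is $\varepsilon w_if^b_i$, where $\varepsilon>0$ is small and
$$f^b_i=\sum_eK^b_i(e)\prod_{j\ne i}H^b_{ij}(e_{ij}),\qquad 
w_i=\begin{cases}\mathbf 1[X=1]&i\in I',\\ 1-2Q_i&i\in I'',\\ 1&\text{otherwise.}\end{cases}$$
Averaging over the noise and over the $L_{ij}$ with $i,j\in S$ gives, for every $S\subseteq I$,
$$\mathbb E\Big[\prod_{i\in S}f_i^b\ \Big|\ (L_{ij})_{i\in S,j\notin S}\Big]=2^{-|S|(|I|-1)}\sum_eK^b_S(e)\prod_{i\in S,\,j\notin S}L_{ij}(e_{ij}).\tag{6}$$
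So $\mathbb E[Y\mid do(X=1)]$ is a fixed positive multiple of $K^b_I$. The two base models therefore disagree on the effect.

We claim that they agree on the distribution of $(X,O,H_\Phi)$ for every view $\Phi$. That distribution is determined by the numbers
$$\mathbb E\Big[\mathbf 1[X=x]\,g(H_\Phi)\prod_{i\in D}O_i\Big]=\varepsilon^{|D|}\;\mathbb E\Big[\mathbf 1[X=x]\prod_{i\in D}w_i\Big]\;\mathbb E\Big[g(H_\Phi)\prod_{i\in D}f^b_i\Big],$$
where $D\subseteq I$ and $g$ is arbitrary.

The first expectation on the right vanishes if $D$ meets both $I'$ and $I''$. For $x=-1$ this is clear, and for $x=1$ it follows from $\mathbb E[(2+Q_i)(1-2Q_i)]=0$. The second vanishes if there are $i\in D$ and $j\notin D$ with $ij,ji\notin\Phi$. Indeed, the product is then linear in $H^b_{ij}$, which has mean zero and is independent of everything else that occurs.

For a view $\{ij,ji\}$, this leaves only $D=\emptyset$. For the view of a patch $S$, the second condition leaves $\emptyset$, $S$, $I\setminus S$ and $I$, and the first removes the last two. The case $D=\emptyset$ does not involve $b$. The case $D=S$ follows from (6) and $K^0_S=K^1_S$, because $H_\Phi$ is a function of the conditioning variables in (6) and independent noise. This proves the claim.

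Let $P^b$ be the distribution of $\mathcal V$ in base model $b$, and let $\mathcal D$ be its domain. A *character* is a product $\chi=\prod_V\chi_V$ of some of the signs stored in $\mathcal V$. Let $\Psi_\chi$ be the set of arcs $a$ such that $\chi$ involves $H_a$. Let $\mathcal C$ be the set of characters for which $\Psi_\chi$ is contained in no view. By the claim, Fourier expansion gives
$$P^1-P^0=\frac1{|\mathcal D|}\sum_{\chi\in\mathcal C}\Delta_\chi\,\chi,\qquad\text{where }\Delta_\chi\to0\text{ as }\varepsilon\to0.\tag{7}$$

*Step 2: A key for each character.* In $T^b$ we call $H^{1-b}_a$ the *idle half* of $H_a$. Fix $\chi\in\mathcal C$ and write $\Psi=\Psi_\chi$. Since $\Psi\neq\emptyset$, the character involves an idle half in at least one of the two models. Choose such a model and call it *short* for $\chi$. Call the other *long*.

Let $\Psi'\neq\emptyset$ be the set of arcs whose idle half in the short model is involved in $\chi$. The *keyed* arcs are $\Psi'$ in the short model and $\Psi\setminus\Psi'$ in the long model. In either model, $\chi$ involves the idle half of every keyed arc. Choose $a_0\in\Psi'$. For $1\le k\le m$ choose $a_k\in\Psi\setminus\Phi_k$, so that $C_k$ is a parent of $N_{a_k}$.

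We now define coordinates reserved for $\chi$. They take as input a sign $\sigma$, which $C_0$ will compute in Step 3. Each $R_k$ stores a fair sign $r_k$. Each $C_k$ stores a sign $c_k$, obtained by adding noise to
$$\sigma\ \ (k=0,\text{ short}),\qquad \sigma r_0\ \ (k=0,\text{ long}),\qquad r_{k-1}r_k\ \ (k\ge1).$$
The variable $R_m$ also stores a fair coin and fair signs $\zeta_a$ for $a\in\Psi\setminus\{a_0\}$. For $a\in\Psi$, the variable $N_a$ stores a sign $n_a$, obtained by adding noise to the following value.

- On heads, use $\zeta_a$ for $a\ne a_0$, and $c_0\prod_{a'\in\Psi'\setminus\{a_0\}}\zeta_{a'}$ for $a=a_0$.
- On tails, use $\zeta_a\prod_{k\ge1:\,a_k=a}c_k$, where $\zeta_{a_0}$ stands for $r_m\prod_{a'\in\Psi\setminus\{a_0\}}\zeta_{a'}$.

All densities below are relative to uniform distributions. Put $\gamma=c_0\prod_{a\in\Psi'}n_a$. Given $c$ and $r$, the density of $n$ is
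$$1+\eta\gamma+\eta'\,r_m\,c_1\cdots c_m\prod_{a\in\Psi}n_a,\qquad \eta=2^{-|\Psi'|-1},\quad\eta'=2^{-|\Psi|-1}.$$
Given $\sigma$ and $r$, the density of $c$ is $(1+\frac12c_0\sigma)\prod_{k\ge1}(1+\frac12c_kr_{k-1}r_k)$ in the short model. In the long model, $\sigma$ is replaced by $\sigma r_0$.

Multiply the two densities and average over $r_0,\dots,r_m$. A term survives only if each $r_k$ occurs an even number of times. In the short model, this excludes every term containing some $r_k$. In the long model, it leaves one such term, which uses the entire chain. So the density of $(c,n)$ given $\sigma$ is
$$\pi+\sigma\nu\psi,\qquad\pi=1+\eta\gamma,\qquad\psi=\begin{cases}(\gamma+\eta)/2&\text{(short)},\\ 2^{-m-1}\eta'\gamma&\text{(long)},\end{cases}\tag{8}$$
where $\nu$ is the product of the $n_a$ over the keyed arcs.

The two functions $\psi$ span $1$ and $\gamma$. Write $\psi^b_\chi$ for the one that belongs to $T^b$. There are thus real numbers $t^0_\chi,t^1_\chi$, independent of $\varepsilon$, such that
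$$t^0_\chi\psi^0_\chi-t^1_\chi\psi^1_\chi=\pi_\chi.\tag{9}$$
Different characters use separate coordinates and independent randomness.

*Step 3: The models.* Each $Z_V$ stores a fair sign $z_{V,\chi}$ for every $\chi\in\mathcal C$. Let $p^b_V$ be the base kernel of $V\in\mathcal V$. Its kernel in $T^b$ is
$$p^b_V+\delta\sum_{\chi\in\mathcal C}z_{V,\chi}\,\nu_{V,\chi}\,d_{V,\chi},\qquad d_{V,\chi}=\begin{cases}\chi_V/|\mathcal D_V|&\text{if $\chi$ involves $V$},\\ 1/|\mathcal D_V|-p^b_V&\text{otherwise.}\end{cases}\tag{10}$$
Here $\nu_{V,\chi}$ is the sign $n_a$ reserved for $\chi$ if $V=H_a$ and $a$ is keyed for $\chi$ in $T^b$. Otherwise $\nu_{V,\chi}=1$. The kernel of $Y$ is unchanged.

Each $d_{V,\chi}$ sums to zero over $\mathcal D_V$ and is bounded by $1$ in absolute value. The base kernels stay bounded away from zero as $\varepsilon\to0$. We can therefore fix $\delta>0$ so that (10) is a positive kernel for all small $\varepsilon$.

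It remains to supply the inputs $\sigma_\chi$. The disturbance of $C_0$ selects at most one pair $(\chi,A)$, where $\chi\in\mathcal C$ and $A\subseteq\mathcal V$ contains every variable that $\chi$ involves. The pair is selected with probability $|t^b_\chi\Delta_\chi|\,\delta^{-|A|}$. By (7), we can fix $\varepsilon>0$ so that these probabilities sum to less than $1$. For the selected pair, put
$$\sigma_\chi=\operatorname{sgn}(t^b_\chi\Delta_\chi)\prod_{V\in A}z_{V,\chi}.$$
All other inputs are independent fair signs drawn by $C_0$. Every variable reads only its parents in $G$, and all kernels are positive.

*Step 4: Verification.* We first arrange that the atom holds. For $V=H_a$, every term of (10) that depends on $N_a$ sums to zero over the idle half. Thus the kernel of $H^b_a$ alone does not depend on $N_a$. Generate $H^b_a$ first, by an equation that ignores $N_a$, and then generate the idle half conditionally, with separate randomness. Let the equation of $O_i$ ignore the idle halves, as its kernel does. Then, whatever else is fixed, changing $N$ can change only idle halves. So $T^b$ satisfies $(N\nrightarrow Y|\emptyset)$.

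It follows that $P(y\mid do(x))=P(y\mid do(x,n))$. Under $do(x,n)$, each $Z_V$ reaches $Y$ only through $V$, and averaging (10) over $Z_V$ returns $p^b_V$. Hence $T^b$ has the same effect as base model $b$, and the two effects differ.

Finally we compute the observed distribution. Condition on the selection, multiply the densities (8) by the kernels (10), and average over $Z,L,Q$ and the fair inputs. Put $\Pi=\prod_\chi\pi_\chi$. The terms without any $\sigma$ give $\Pi P^b$. If $(\chi,A)$ is selected, exactly one more term survives, namely the one that matches $\prod_{V\in A}z_{V,\chi}$. Its factors $\nu_{V,\chi}$ multiply to $\nu$ and cancel the $\nu$ in (8). Weighted by the probability of the selection, this term is
$$t^b_\chi\Delta_\chi\,\Pi\,\frac{\psi^b_\chi}{\pi_\chi}\ \mathbb E_{L,Q}\Big[\prod_{V\in A}d_{V,\chi}\prod_{V\in\mathcal V\setminus A}p^b_V\Big].$$
Now sum over $A$. Each variable not involved in $\chi$ contributes $d_{V,\chi}+p^b_V=1/|\mathcal D_V|$, so the brackets add up to $\chi/|\mathcal D|$. The distribution of $(\mathcal V,C,N)$ in $T^b$, as a density in the coordinates of $C$ and $N$, is therefore
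$$\Pi\cdot\Big(P^b+\frac1{|\mathcal D|}\sum_{\chi\in\mathcal C}\Delta_\chi\,\frac{t^b_\chi\psi^b_\chi}{\pi_\chi}\,\chi\Big).$$
By (7) and (9), this is the same for $b=0$ and $b=1$. The kernel of $Y$ is also the same. So $T^0$ and $T^1$ have the same observed distribution. ∎

*Proof of Theorem 5:* By Lemma 8 and Theorems 9 and 10, a computable map sends valid word problems to identifiable instances, and finitely refutable ones to non-identifiable instances. An algorithm for identifiability would contradict Theorem 6. ∎

Theorem 9 uses positivity only for the observed distribution, while Theorem 10 produces positive kernels. Theorem 5 therefore also holds under the weaker positivity convention of [14].

## 5 Applications

One might hope to join the do-calculus to a calculus of relevance and obtain a complete system. This is impossible for any system whose proofs can be checked mechanically.

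**Corollary 11** *The identifiable instances of Theorem 5 are not recursively enumerable. More-over, no computable function of the instance bounds the domain sizes needed to exhibit non-identifiability.*

*Proof:* Fix the domain sizes of two models, and identify each disturbance value with the function of the parents that it selects. A model is then given by finitely many sets of functions, with positive weights. Positivity and the atom depend only on the sets. Agreement on the observed distribution and disagreement on the effect are polynomial conditions on the weights, and their solvability is decidable [16].

Hence the non-identifiable instances are recursively enumerable. An enumeration of the identifiable instances, or a computable bound on the domains, would now contradict Theorem 5. ∎

Bonet [1] considers an investigator who can buy irrelevance statements, and values them by the arrows they reveal. It is equally natural to value them by the effects they identify. By Theorem 5, no algorithm can tell whether a single purchase will suffice for a given effect.

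Testing the statements through independence is a different matter. Theorem 3 lists every conditional independence that they predict. Moreover, the product of the finitely many counterexamples in its proof is a model of $(G,\Gamma)$ that displays exactly those independences, since an independence holds in a product only if it holds in each factor. Part (iii) translates each prediction into two atoms, which gives an exact link between the logical and the probabilistic approach.

## 6 Summary

We have determined how the two completeness theorems for causal diagrams behave in the presence of irrelevance statements. For independence, d-separation remains sound and complete once its directed segments are required to be admissible, and the decision problem is coNP-complete. For causal effects, one statement makes identification from the observational distribution undecidable.

The reduction uses sets $N$ of unbounded size, domains of unbounded size, and identifiability over all positive models. It remains open whether the problem is decidable when $N$ is a single variable. It is also open which effects are identifiable by formulas built from sums, products and quotients alone.
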